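# Grouping Students Who Learn up to Different Percentiles: Hardness and the Limits of Sorting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to divide $N=kn$ students into $k$ groups of $n$ when each student improves to a given percentile of the stronger members of the group. Agrawal, Nandanwar and Murty showed that sorting suffices to maximize the total gain if the class shares one percentile $p$ and $100/(100-p)$ is an integer. We prove two limits on extending their result to students with individual percentiles. First, with $k$ and $n$ part of the input, the problem is strongly NP-hard for every fixed pair of distinct rational percentiles except $\{0,100\}$, for which sorting still works. Second, for percentiles between 50 and 100, we determine the worst-case loss of algorithms that see the ranking and the percentiles but not the scores. For every $k\ge2$, the best possible loss factor is $\Theta(\sqrt n)$ for deterministic algorithms and $\Theta(\log n)$ for randomized ones.

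## 1. INTRODUCTION

A teacher who forms study groups decides who can learn from whom. Agrawal, Nandanwar and Murty [2] model this by letting each student rise to the $p$-percentile of the higher scores in the student's group. When $100/(100-p)$ is an integer, their algorithm finds an optimal partition in $O(N\log N)$ time, and it uses only the order of the scores.

Their model gives every student the same $p$, although students differ in how much they take from their peers. We ask what survives when some students learn up to, say, the median and others up to the 75th percentile. Each of these populations alone is handled by sorting. Their mixture turns out to be intractable.

### 1.1 Contributions

- We classify all pairs of rational percentiles. The pair $\{0,100\}$ is solved by sorting, and every other pair is strongly NP-hard (Theorem 1). In particular, this holds for any two values covered by [2].
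- For percentiles in $[50,100]$, we determine up to absolute constants the price of using only ranks. It is $\sqrt n$ without randomization and $\log n$ with it (Theorem 2). The lower bounds are unconditional and use only percentiles covered by [2]. The upper bounds run in polynomial time.

### 1.2 Limitations

- Both $k$ and $n$ grow in the reduction. The bounds of Theorem 2 are worst-case, and their constants make them informative only for large groups.
- For algorithms that read the scores, we obtain an $O(\log n)$-approximation when all percentiles are at least 50. The best polynomial-time ratio remains open.

## 2. RELATED WORK

Agrawal, Golshan and Terzi [1] proved NP-completeness of a grouping problem in which only students below the group mean benefit. That objective depends on sums of scores, whereas in the percentile model of [2] ranks alone decide who learns from whom. Esfandiari et al. [7] obtain hardness results for peer learning by adding affinities between students. We know of no earlier bounds for individual percentiles.

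Aziz, Narang and Suzuki [5] allocate items to agents who value a bundle at a personal quantile. There, a quantile belongs to a whole bundle. Here, every member of a group has one.

Our reduction views the class as a shuffle of its groups. Encoding 3-Partition by runs of letters in a shuffle is an idea of Warmuth and Haussler [10], also used by Buss and Soltys [6]. Our additional difficulty is that the words being shuffled cannot be prescribed. They must be forced using two fixed percentiles.

The loss from using only ordinal information is called distortion [9], and has been studied for matching and clustering [3]. Choosing one of logarithmically many scales at random, as we do in Section 5.3, is a standard device [4].

## 3. PROBLEM STATEMENT

There are $N=kn$ students, where $k,n\ge2$, with scores $\theta_1>\dots>\theta_N\ge0$. Student $i$ has a rational percentile $p_i\in[0,100]$ and *reach* $m_i=100/(100-p_i)\in[1,\infty]$. A student's *seat* is the student's rank within the group, with seat 1 the best.

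### 3.1 Learning up to an Individual Percentile

With the rounding convention of [2], student $i$ in seat $s$ improves to the score of the *reference* student in seat
$$s-\lceil (s-1)p_i/100\rceil=1+\lfloor (s-1)/m_i\rfloor .$$

**Problem 1.** Partition the class into $k$ groups of $n$ so as to maximize the total improvement $\mathcal L$.

For a *cut* $t\in\{1,\dots,N-1\}$, call students $1,\dots,t$ the *leaders*. The *height* of a group at $t$ is its number of leaders. A student *attains* $t$ if the student's reference is a leader. In a group of height $r$, a student of reach $m$ in seat $s$ attains $t$ exactly when
$$s\le\lceil mr\rceil, \tag{1}$$
where $\infty\cdot0=0$.

Let $F_t$ count the students who attain $t$, and let $\Gamma_t=F_t-t$ count the non-leaders among them. Writing each improvement as a sum of consecutive score gaps gives
$$\mathcal L=\sum_{t=1}^{N-1}(\theta_t-\theta_{t+1})\,\Gamma_t . \tag{2}$$

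**Example 1.** Take $k=2$ and $n=3$. Let student 3 have percentile $66\frac23$ and the others 50. The stratified partition $\{1,2,3\},\{4,5,6\}$ is the only one with $\Gamma_1=2$, and the only one with $\Gamma_3=0$. It is the best partition when the first gap dominates and the worst when the third does.

## 4. HARDNESS

**Theorem 1.** *Fix rationals $0\le p<q\le100$, and restrict Problem 1 to classes with every $p_i\in\{p,q\}$. If $(p,q)=(0,100)$, the problem can be solved in $O(N\log N)$ time. Otherwise it is strongly NP-hard.*

We pass through a problem on words. Fix rationals $1\le a<b<\infty$, and write $b=B/D$ in lowest terms. Every integer $r\ge0$ satisfies
$$\lceil br\rceil\le br+1-1/D, \tag{3}$$
with equality exactly when $Br\equiv1\pmod D$. Call such $r$ *regular*. The regular numbers are $\rho,\rho+D,\rho+2D,\dots$, where $\rho=0$ if $D=1$ and $\rho\ge1$ otherwise. The *window* of $r$ is the integer interval
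$$W(r)=\big(\lceil ar\rceil,\lceil br\rceil\big].$$

An instance of Seating$(a,b)$ consists of $k$, $n$, and a word of length $kn$ over $\{X,Y\}$ in which some cuts are marked as *checkpoints*. The letters are dealt in order to $k$ groups of $n$ seats, each letter taking the next seat of its group. A deal is *valid* if, at every checkpoint, the height $r$ of every group satisfies:

> **(V)** $r$ is regular, $\lceil br\rceil\le n$, and every seat of that group in $W(r)$ eventually holds an $X$.

**Lemma 1.** *For all fixed rationals $1\le a<b$, it is NP-hard to decide whether a valid deal exists.*

### 4.1 Construction

We reduce from 3-Partition. Its input is $k=3\ell$ integers $x_i\in(T/4,T/2)$ with sum $\ell T$, and it asks whether they split into triples of sum $T$. It is NP-complete even when the numbers are written in unary [8].

A seat is *reserved* once a checkpoint has placed it in a window. A group is *closed at $c$* if its height is $c$ and all seats in $(c,\lceil bc\rceil]$ are reserved. Such a group must receive
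$$\pi(c)=\lceil bc\rceil-c$$
letters $X$ before its next $Y$. We call $\pi(c)$ its *price*. The plan is to force prices that encode the $x_i$, and then to force each price to be paid in one instalment.

**Constants.** If $r\ge aD/(b-a)$, then $W(r)$ is nonempty and there is no gap between $W(r)$ and $W(r+D)$. Hence the union $R$ of the windows of all regular numbers misses only finitely many positive integers. It misses 1.

Let $c_0$ be the least regular number that is at least every missed integer. Let $\omega$ be the word of length $c_0$ with $X$ at the positions in $R$ and $Y$ elsewhere. Write $\omega=\omega'\omega''$ with $|\omega'|=\rho$.

Fix a positive integer $\lambda$ such that $\lambda$ and $a\lambda$ are multiples of $D$. Fix a regular $h$ with
$$h\ge aD/(b-a),\qquad h>\lceil bc_0\rceil,\qquad \pi(h)>\pi(c_0).$$
Let $\bar c$ be the least regular number that is at least $\lceil ah\rceil$. All these objects depend only on $a$ and $b$.

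**Parameters.** For $i=1,\dots,k$, put
$$h_i=h+\lambda x_i,\qquad c_i=\bar c+a\lambda x_i,\qquad \pi_i=\pi(c_i)=\pi(\bar c)+(b-1)a\lambda x_i .$$
Then $h_i$ is regular, $c_i$ is the least regular number that is at least $\lceil ah_i\rceil$, and $\pi_i>\pi(c_0)$.

Put $\Pi=3\pi(\bar c)+(b-1)a\lambda T$. The prices $\pi_i$ lie in $(\Pi/4,\Pi/2)$ and sum to $\ell\Pi$. Three of them sum to $\Pi$ exactly when the corresponding $x_i$ sum to $T$.

Let $C$ be the least regular number exceeding $\sum_{i=1}^k\lceil b\lceil bc_i\rceil\rceil$, and put
$$n=\lceil bC\rceil,\qquad E=3C-3\lceil b\bar c\rceil-ba\lambda T.$$
Note that $\ell E=\sum_{i=1}^k(C-\lceil bc_i\rceil)>0$.

**The word.** A bar denotes a checkpoint, and $[v]$ denotes $v$ with a checkpoint after every $D$ letters. The word has four stages:

1. $(\omega')^k\mid[\omega'']^k$. If $\rho=0$, the first checkpoint is vacuous and is omitted.
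2. For $i=1,\dots,k$, the block
$$X^{\pi(c_0)}\,Y^{h_i-\lceil bc_0\rceil}\mid\big[\,Y^{\lceil ah_i\rceil-h_i}\,X^{c_i-\lceil ah_i\rceil}\,\big].$$
3. $\ell$ rounds, each equal to $X^{\Pi}Y^{E}\mid$.
4. $X^{k(n-C)}$.

The stages end at positions $kc_0$, $\sum_{i=1}^k c_i$, $kC$ and $kn$. Every checkpoint is congruent to $k\rho$ modulo $D$. The length is polynomial in $k$ and $T$.

**Example 2.** For percentiles 50 and 75 we have $a=2$, $b=4$ and $D=1$. Then $R=\{3,4,\dots\}$ and $\omega=YY$. Block $i$ is $X^6Y^{h_i-8}\mid[Y^{h_i}]$. It leaves one group closed at $2h_i$, with price $6h_i$.

### 4.2 Proof of Lemma 1

*A 3-partition gives a valid deal.* Give group $i$ the $i$th copies of $\omega'$ and $\omega''$, and block $i$. In round $j$, give each group $i$ of the $j$th triple $\pi_i$ letters $X$, followed by letters $Y$ up to height $C$. This uses exactly the letters of the round. Stage 4 fills the remaining seats.

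At a checkpoint, the height $r$ of group $i$ is regular and of one of three kinds.

- If $r\le c_0$, then $W(r)\subseteq R\cap[1,\lceil bc_0\rceil]$.
- If $h_i\le r\le c_i$, then $W(r)\subseteq(\lceil ah_i\rceil,\lceil bc_i\rceil]$.
- If $r=C$, then $W(r)\subseteq(C,n]$.

All these seats hold $X$, so the deal is valid.

*A valid deal gives a 3-partition.* We follow the stages.

**Stage 1.** At position $k\rho$, all heights are regular and therefore equal $\rho$. Each following run of $D$ letters goes to a single group, because heights must stay regular. So each group passes through consecutive regular heights at checkpoints.

A filled seat $s\in R$ lies in $W(r)$ for some regular $r<s$, and hence holds $X$. The number of letters $Y$ in this stage equals the total number of seats outside $R$, so they fill all those seats. Every height is therefore at least $c_0$, and by counting it equals $c_0$.

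Any seat in $(c_0,\lceil bc_0\rceil]$ lies in $W(r)$ for some regular $r$. If $r>c_0$, it also lies in $W(c_0)$. Thus every group is closed at $c_0$.

**Stage 2.** Suppose that before block $i$, groups $1,\dots,i-1$ are closed at $c_1,\dots,c_{i-1}$ and the others at $c_0$. The first $Y$ of the block follows only $\pi(c_0)$ letters $X$. These must all go to one group closed at $c_0$, which we name group $i$.

Every other group still has a reserved next seat, so all letters $Y$ of the block go to group $i$. The final run of $X$ has fewer than $D$ letters. It also goes to group $i$, since the other heights must stay regular.

Group $i$ thus has heights $h_i,h_i+D,\dots,c_i$ at checkpoints. Their windows cover $(\lceil ah_i\rceil,\lceil bc_i\rceil]$, so the group is closed at $c_i$.

**Stage 3.** At the last checkpoint, (V) bounds every height by $C$, and the heights sum to $kC$. So all equal $C$. Paying the prices uses all $\ell\Pi$ letters $X$ of this stage. Hence the seats $(\lceil bc_i\rceil,C]$ of group $i$ all hold $Y$.

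Suppose group $i$ had a height $r\in(c_i,\lceil bc_i\rceil]$ at some checkpoint. Then seat $\lceil br\rceil\in(\lceil bc_i\rceil,C]$ would be reserved, a contradiction. So each price is paid within a single round. The rounds split the prices into sets of sum $\Pi$, and these sets must be triples. ∎

### 4.3 Proof of Theorem 1

In the two hard cases, we turn the letters of the constructed word into students. We then find integer upper bounds $U_t$ on $\Gamma_t$ that can be met at all checkpoints exactly when a valid deal exists.

**Case $q<100$.** Let $a$ and $b$ be the reaches of $p$ and $q$. Give the letters $Y$ percentile $p$ and the letters $X$ percentile $q$. By (1) and (3),
$$\Gamma_t\le\sum_{\text{groups}}\big(\min(n,\lceil br\rceil)-r\big)\le (b-1)t+k(1-1/D)=:U_t .$$
Equality holds throughout exactly when every group satisfies (V) at $t$. At a checkpoint, $U_t$ is an integer because $t\equiv k\rho\pmod D$.

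**Case $p>0$, $q=100$.** Let $a=1$ and let $b$ be the reach of $p$. This time give $X$ percentile $p$ and $Y$ percentile 100. Discard the checkpoints $t<k$, which exist only if $D=1$.

A non-leader $X$ attains $t$ exactly when it sits in its group's window. If $y_t$ letters $Y$ follow position $t$, then
$$\Gamma_t\le y_t+(b-1)t+k(1-1/D)=:U_t .$$
Equality holds exactly when every group satisfies (V) at $t$ and every group containing a $Y$ has a leader.

A valid deal has positive heights at all retained checkpoints. For $D>1$, this is because $\rho\ge1$. For $D=1$, we have $c_0=1$, so Stage 1 ends at $t=k$ with all heights 1. A valid deal therefore meets all the bounds.

Conversely, suppose all the bounds are met. We need only recover (V) at the discarded checkpoints, so let $D=1$. At the last checkpoint every height is $C$, which exceeds the number of letters $X$ in Stages 1–3. So every group contains a $Y$, and hence has height 1 at $t=k$. Earlier heights are 0 or 1, and (V) for them follows from (V) at $t=k$.

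**Scores.** In both cases, let $\mathcal T$ be the set of checkpoints in use, and put
$$\theta_i=N^2\,|\{t\in\mathcal T:t\ge i\}|+N-i .$$
These are distinct, polynomially bounded integers. By (2),
$$\mathcal L=N^2\sum_{t\in\mathcal T}\Gamma_t+e,\qquad 0\le e<N^2 .$$
Thus a gain of at least $N^2\sum_{t\in\mathcal T}U_t$ is achievable exactly when a valid deal exists. Strong NP-hardness follows from Section 4.2.

**Case $(p,q)=(0,100)$.** Call the students of percentile 100 *learners*, and let $y_t$ count those below cut $t$. Every partition has $\Gamma_t\le\min(y_t,t(n-1))$.

For $j=1,2,\dots$, form group $j$ from student $j$ and the $n-1$ lowest unassigned learners. Once no learner is unassigned, fill all remaining seats arbitrarily.

If a learner is still unassigned after step $t$, then all learners added so far rank below that learner. So student $t+1$ is available for the next step, and $\Gamma_t=t(n-1)$. Otherwise $\Gamma_t=y_t$. Every term of (2) is therefore maximized. ∎

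## 5. RANK-ONLY ALGORITHMS

An algorithm is *rank-only* if it sees only $k$, $n$ and the list $p_1,\dots,p_N$. Its *distortion* is the supremum, over percentile lists and scores, of the optimal gain divided by its expected gain. The algorithm of [2] is rank-only and has distortion 1 on its domain.

**Theorem 2.** *Let $k,n\ge2$, and restrict the percentiles to $[50,100]$. The best distortions of deterministic and randomized rank-only algorithms satisfy*
$$\tfrac14\lfloor\sqrt n/2\rfloor\le\Delta_{\rm det}\le12\lceil\sqrt n\rceil,$$
$$\tfrac1{20}\lfloor\log_8(n/4)\rfloor\le\Delta_{\rm rand}\le160(1+\log_2n).$$
*The lower bounds use only integer reaches, and the deterministic one uses only two. The upper bounds are achieved in polynomial time.*

Let $\Gamma_t^*$ and $F_t^*$ be the maxima of $\Gamma_t$ and $F_t$ over all partitions. On a fixed percentile list, the distortion equals
$$\max_t\ \Gamma_t^*/\mathbb E\,\Gamma_t .$$
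It is at most this by (2). It is at least this because one score gap can be 1 while the others tend to 0.

Replacing a reach above $n$ by $n$ changes no reference, so assume $2\le m_i\le n$. Put $d(i)=i-(N-n)$, so that the bottom $n$ students have $d(i)=1,\dots,n$. The *completion* of a set $A$ of at most $n$ students is the group formed by $A$ and the $n-|A|$ lowest other students. *Round robin* deals students cyclically to groups in rank order.

**Lemma 2.**

(a) *Student $i$ always has seat at least $d(i)$. In the completion of $A$, each $i\in A$ has seat at most $\max(|A|,d(i))$.*

(b) *Students of reach at most $\mu$ contribute at most $\mu t$ to $\Gamma_t$. Students of reach 2 contribute at most $t$.*

(c) *If some groups are filled by round robin with $x$ leaders and $y$ non-leaders, they contribute at least $\frac12\min(x,y)$ to $\Gamma_t$.*

*Proof.* (a) Only $N-i$ students rank below $i$, which gives the first claim. In the completion, if no added student ranks above $i$, the seat is at most $|A|$. Otherwise the group contains everyone below $i$, and the seat is $d(i)$.

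(b) In a group of height $r$, these students contribute at most $\lceil\mu r\rceil-r\le\mu r$. For $\mu=2$, the left side equals $r$.

(c) A group of height $r$ contributes at least $\min(r,n-r)$, and the heights differ by at most one. If they are all at most $n/2$, or all at least $n/2$, the total is at least $\min(x,y)$. Otherwise $n$ is odd and each group contributes at least $(n-1)/2\ge n/3$. ∎

### 5.1 Lower Bounds

**Deterministic algorithms.** Let $m=\lfloor\sqrt n/2\rfloor$. We may assume $m\ge4$. Give reach $m$ to the students with $d(i)\in[1,m]\cup(m^2,2m^2]$, and reach 2 to all others. The completions of $\{1\}$ and $\{1,\dots,2m\}$ show that
$$\Gamma_1^*\ge m-1,\qquad \Gamma_{2m}^*\ge m^2 .$$

Consider any partition. If no student of reach $m$ attains cut 1, then $\Gamma_1\le1$.

Otherwise, some student of reach $m$ has seat at most $m$ in a group $G$. Seats $m,\dots,n$ of $G$ then hold students from the bottom $n$. So $G$ has height less than $m$ at cut $2m$, and none of its members with $d(i)>m^2$ attains that cut. At most $m-1$ of the bottom $n$ students lie outside $G$. With Lemma 2(b), this gives
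$$\Gamma_{2m}\le2m+m+(m-1)<4m .$$
In either case the distortion is at least $m/4$.

**Randomized algorithms.** Let $L=\lfloor\log_8(n/4)\rfloor$, which we may assume is positive. For $j=1,\dots,L$, put
$$t_j=4^j,\qquad V_j=2^{L+j},\qquad M_j=2^{L-j+1}.$$
Let $S_j$ consist of $V_j$ *special* students of reach $M_j$. Place $S_L,\dots,S_1$, in this order from the top, immediately above the bottom $n$ students. Give everyone else reach 2.

There are at most $n/4$ special students, and none is a leader at any $t_j$. Since $t_j+V_j\le M_jt_j\le n$, completing $S_j\cup\{1,\dots,t_j\}$ gives $\Gamma_{t_j}^*\ge V_j$. We claim that every partition satisfies
$$\Phi:=\sum_{i=1}^L\Gamma_{t_i}/V_i\le20 . \tag{4}$$
Taking expectations then gives an $i$ with $\mathbb E\,\Gamma_{t_i}\le20V_i/L$, as required.

The ordinary students contribute at most $\sum_i t_i/V_i<2$ to $\Phi$.

A special student who attains some $t_i$ has seat at most $M_1t_L=8^L\le n/4$. That student's group contains more than $3n/4$ of the bottom $\lfloor5n/4\rfloor$ students. At most one group can do so, and we restrict attention to it.

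A member of $S_j$ in seat $s$ attains $t_i$ only if $2^{-i}\le\sqrt{M_j/s}$. Summing a geometric series, this student contributes at most
$$2^{1-L}\sqrt{M_j/s}\le 3/\sqrt{V_js}$$
to $\Phi$. We sum $1/\sqrt{V_js}$ in two parts, using the fact that $j$ does not increase as $s$ increases.

- Among the students with $s\le V_j$, let $\sigma$ be the largest seat. All of them have $V_j\ge\sigma$, so their sum is at most $\sum_{s\le\sigma}1/\sqrt{\sigma s}\le2$.
- Among the students with $s>V_j$, let the one in the smallest seat belong to $S_{j'}$. All of them have $j\le j'$ and $s>V_{j'}$, so their sum is at most $\sum_{j\le j'}\sqrt{V_j/V_{j'}}<4$.

Hence $\Phi\le2+3(2+4)=20$, which proves (4).

### 5.2 A Deterministic Algorithm

Put $w=\lceil\sqrt n\rceil$. We construct one partition with $\Gamma_t^*\le12w\Gamma_t$ for all $t$. Since $\Gamma_t^*\le\min(nt,N-t)$, round robin suffices for $n<16$. So assume $n\ge16$, which gives $w\ge4$, $3w\le n$ and $n\le w^2\le2n$.

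Call a student *quick* if $m_i\ge2w$, and let $Q$ be the number of quick students. A quick student is *available* at $t$ if $d(i)\le\lceil m_it\rceil$. Let $v_t\le Q$ count the available students. By (1) and Lemma 2,
$$\Gamma_t^*\le\min(N-t,\ nt,\ 2wt+v_t). \tag{5}$$

**Case $Q<4n$.** Let $A$ consist of students $1,\dots,w$ and the $w$ other quick students who become available first, or all of them if there are fewer. Let $G$ be the completion of $A$. Fill the other groups by round robin.

Suppose $t\le w$. Then $G$ contains all the leaders, so $\Gamma_t\ge t$. If $v_t\le2w$, (5) gives $\Gamma_t^*\le4w\Gamma_t$. If $v_t>2w$, all $w$ chosen quick students are available, and they attain $t$ by Lemma 2(a). Then $v_t<4w^2\le4w\Gamma_t$, so $\Gamma_t^*\le6w\Gamma_t$.

Suppose $t>w$. Now (5) gives $\Gamma_t^*\le\min(N-t,6wt)$. Let $r\ge w$ be the height of $G$, and let the other groups contain $x$ leaders and $y$ non-leaders. Then
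$$\Gamma_t\ge\min(r,n-r)+\tfrac12\min(x,y).$$

- If $y\le x$, this is at least $(n-r)/w+y/2\ge(N-t)/w$.
- If $y>x$, some student outside $G$ is a non-leader, and hence so is everyone in $G\setminus A$. Thus $r\le2w$ and $n-r\ge r/2$, giving $\Gamma_t\ge(r+x)/2=t/2$.

**Case $Q\ge4n$.** Put $g=\lfloor Q/(4n)\rfloor$, so that $4gn\le Q<8gn$. The lowest $g(n-w)$ quick students all have index greater than $3gn$. For $j\le g$, give group $j$ students $(j-1)w+1,\dots,jw$ together with $n-w$ of these quick students. Fill the other groups by round robin.

- Let $t\le gw$. A group of height $r\in[1,w]$ contributes at least $\min(n,2wr)-w\ge wr/3$. So $\Gamma_t\ge wt/3$, while $\Gamma_t^*\le w^2t$.
- Let $gw<t\le3gn$. Then $\Gamma_t\ge g(n-w)\ge2gn/3$, while $\Gamma_t^*\le6wgn+8gn\le8wgn$.
- Let $t>3gn$. Everyone in the first $g$ groups attains $t$, and the other groups contain at least $2t/3$ leaders. So $\Gamma_t\ge\min(t/3,(N-t)/2)$, while $\Gamma_t^*\le\min(3wt,N-t)$.

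In every case, $\Gamma_t^*\le12w\Gamma_t$.

### 5.3 A Randomized Algorithm

We construct at most $2+2\log_2n$ partitions such that, for each $t$, one of them has $\Gamma_t\ge\Gamma_t^*/80$. The algorithm chooses one uniformly at random. There are three kinds.

1. **Round robin** on the whole class.
2. **Packing.** For each power of two $\mu\in[2,n]$, put $w_\mu=\lceil n/\mu\rceil$ and form the groups in succession. Each takes the $w_\mu$ best unassigned students, and then the $n-w_\mu$ lowest unassigned students of reach at least $\mu$. If these run out, it is filled arbitrarily.
3. **One selected group.** For $t<n$, let $H_t$ be the largest integer $H\le n$ for which at least $H$ students satisfy
$$\max(H,d(i))\le\lceil m_it\rceil .$$
Then $H_t\ge t$, and $H_t$ is nondecreasing in $t$. Complete the set consisting of the leaders and $H_t-t$ other such students, and form the remaining groups arbitrarily. By Lemma 2(a), this partition has $F_t\ge H_t$. For each power of two $v\le n$, keep the partition for the least $t$ with $H_t\ge v$, if there is one.

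Fix $t$. If $\Gamma_t^*\le40t$, round robin suffices. Otherwise it is enough to find a partition with $F_t\ge F_t^*/20$, since then $\Gamma_t\ge F_t^*/40$.

Let $Q_\mu$ count the students of reach at least $\mu$. We have $Q_2=N\ge2t$. So there is a largest power of two $\mu\in[2,n]$ with $Q_\mu\ge\mu t$. By maximality and Lemma 2(b),
$$F_t^*\le t+2\mu t+Q_{2\mu}\le5\mu t. \tag{6}$$

**Case $\mu t\ge n$.** Use the packing for $\mu$, and put $j=\lfloor t/w_\mu\rfloor\ge1$. If all students of reach at least $\mu$ attain $t$, then $F_t\ge\mu t$. Otherwise let $z$ be one who does not, so that $z>t$.

We show by induction that each of the first $j$ groups takes the next $w_\mu$ leaders and leaves $z$ unassigned. Once a group has $w_\mu$ leaders, all its members of reach at least $\mu$ attain $t$. So it does not take $z$. Its other members therefore have reach at least $\mu$ and rank below $z$, and no further leader is used.

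All members of these $j$ groups attain $t$. Hence
$$F_t\ge jn\ge \frac{tn}{2w_\mu}\ge\frac{\mu t}4\ge \frac{F_t^*}{20}.$$

**Case $\mu t<n$.** We first show that $F_t^*\le5H_t$. If $H_t=n$, this follows from (6).

Otherwise, note that any student who attains $t$ has $d(i)\le\lceil m_it\rceil$. By the maximality of $H_t$, at most $H_t$ such students have $m_it\ge H_t+1$. The rest contribute at most $H_t+1$ to $\Gamma_t$, by Lemma 2(b). So $F_t^*\le t+2H_t+1\le4H_t$.

Now take the power of two $v$ with $v\le H_t<2v$. Its partition has $F_{t'}\ge v$ for some $t'\le t$. Therefore $F_t\ge v\ge F_t^*/10$.

All the constructions take polynomial time, which completes the proof of Theorem 2. ∎

If the scores are known, returning the best partition of this family is a deterministic $O(\log n)$-approximation for percentiles in $[50,100]$.

## 6. SUMMARY

The sorting algorithm of [2] depends on the whole class sharing one percentile. With any two distinct rational percentiles other than $\{0,100\}$, maximizing the learning gain is strongly NP-hard. For individual percentiles between 50 and 100, the best guarantee available without the scores is a $\Theta(1/\sqrt n)$ fraction of the optimum deterministically, and a $\Theta(1/\log n)$ fraction in expectation.
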